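# A Short Convergence Proof for the Mean Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Buakird, Nimana and Petrot proved that their mean extragradient method converges weakly for every solvable variational inequality with a monotone, $L$-Lipschitz operator on a real Hilbert space, provided that the step size lies in $(0,1/L)$ and the averaging matrix is M-concentrating. We give a short proof under the same hypotheses. It rests on the observation that the half-space projection in the method moves along a normal to the feasible set. The resulting monotonicity inequality gives the descent estimate and also identifies the weak cluster points. The proof needs no maximal monotone operators, no Minty lemma and no Toeplitz theorem.

**Keywords:** averaging matrix; mean value iteration; subgradient extragradient method; variational inequalities; weak convergence

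## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. The operator $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous with $L>0$, that is,
$$\langle F(x)-F(y),x-y\rangle\ge 0\quad\text{and}\quad \|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathcal H.$$
The variational inequality problem asks for a point $u\in C$ with
$$\langle F(u),w-u\rangle\ge 0\quad\text{for all }w\in C. \tag{1}$$
Its solution set $\mathrm{VIP}(F,C)$ is assumed to be nonempty.

Korpelevich's extragradient method [1] for (1) projects onto $C$ twice per iteration. In the subgradient extragradient method (SEM), Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Buakird, Nimana and Petrot [3] then applied the SEM step to a convex combination of all earlier iterates. This device comes from Mann's mean value iteration [4], which was developed further in [5,6]. The main result of [3], its Theorem 1, is that these means converge weakly to a solution when the step size lies in $(0,1/L)$ and the weights form an M-concentrating averaging matrix.

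The proof in [3] has four parts, which we list together with the known alternatives.

1. A descent estimate is derived, as in [2], from a chain of projection inequalities followed by the Cauchy–Schwarz and Young inequalities.
2. M-concentration is combined with Toeplitz's theorem on weighted means [7] to show that the residuals vanish.
3. Weak cluster points are shown to be solutions through the maximal monotonicity of $F+N_C$, where $N_C$ is the normal cone operator; see also [2,8]. A lighter known route uses the weak closedness of $C$ and Minty's lemma; see [9,10].
4. Opial's argument [11] shows that there is only one weak cluster point.

A second approach to extragradient methods is the hybrid proximal extragradient framework of Solodov and Svaiter [12], which treats an iteration as an inexact proximal step. It covers Tseng's method [13] and, by means of $\varepsilon$-enlargements of monotone operators, Korpelevich's method [14]. Its descent computation is short, but its convergence proof again relies on maximal monotonicity; see [15] (Lemma 2.9 and Theorem 4.3).

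In this note we keep part 4 and replace the other three. We observe that the SEM step is an inexact proximal step for which no enlargement is needed. The descent estimate then follows from one expansion of squares, which we borrow from [12,15]. The same inequalities, applied to one step of the method started at a weak cluster point, show that this point is a solution, so part 3 needs no separate theory. Finally, interlacing two sequences of distances lets M-concentration do the work of Toeplitz's theorem. To our knowledge, the theorem has not been proved in this way before. The only outside results used are the textbook facts of Section 2.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following facts can be found in [16].

The metric projection $P_D$ onto a nonempty closed convex set $D\subset\mathcal H$ is nonexpansive, that is, $\|P_D(a)-P_D(b)\|\le\|a-b\|$. It is characterized by
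$$p=P_D(a)\iff p\in D\ \text{ and }\ \langle a-p,w-p\rangle\le 0\ \text{ for all }w\in D. \tag{2}$$
If $D=\{w\in\mathcal H:\langle n,w-y\rangle\le 0\}$ for some $n,y\in\mathcal H$, then
$$P_D(a)=a-\lambda n\quad\text{for some }\lambda\ge 0. \tag{3}$$
Explicitly, $\lambda=\max\{0,\langle n,a-y\rangle\}/\|n\|^2$ if $n\neq0$, and one may take $\lambda=0$ if $n=0$.

By a weak cluster point we mean the weak limit of a subsequence. Every bounded sequence in $\mathcal H$ has one, and if it has only one, then it converges weakly to that point.

## 3. Convergence of the Mean Extragradient Algorithm

A matrix $[\alpha_{k,j}]_{k,j=1}^\infty$ is *averaging* if it is nonnegative and lower triangular, each row sums to $1$, and each column tends to $0$.

Fix a step size $\tau>0$. For $x\in\mathcal H$, put
$$\begin{aligned}
Qx&:=P_C(x-\tau F(x)), & n(x)&:=x-\tau F(x)-Qx,\\
T(x)&:=\{w\in\mathcal H:\langle n(x),w-Qx\rangle\le 0\},\qquad & Sx&:=P_{T(x)}(x-\tau F(Qx)).
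\end{aligned}$$
Thus $S$ is one SEM step and $Q$ gives its intermediate point. In this notation, the method of [3] reads as follows.

> **Algorithm 1** (mean extragradient method).
>
> **Initialization:** Take $x_1\in\mathcal H$, $\tau>0$ and an averaging matrix $[\alpha_{k,j}]_{k,j=1}^\infty$.
>
> **Iteration:** For $k=1,2,\dots$, set
> $$\bar x_k=\sum_{j=1}^k\alpha_{k,j}x_j,\qquad y_k=Q\bar x_k,\qquad x_{k+1}=S\bar x_k.$$

In [3] the iteration is stopped if $y_k=\bar x_k$. By the next standard fact, this happens only at a solution. Our argument does not need $y_k\ne\bar x_k$, so we let the iteration run indefinitely.

**Proposition 1.** *A point $u\in\mathcal H$ belongs to $\mathrm{VIP}(F,C)$ if and only if $Qu=u$.*

**Proof.** Apply (2) with $D=C$, $a=u-\tau F(u)$ and $p=u$. $\square$

The following lemma contains everything else that we need about $F$ and $C$.

**Lemma 1.** *For all $x,z\in\mathcal H$,*
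$$\|Sx-Qx\|\le\tau L\|x-Qx\|, \tag{4}$$
$$\langle (x-Sx)-(z-Sz),\,Qx-Qz\rangle\ge 0, \tag{5}$$
$$(1-\tau^2L^2)\|x-Qx\|^2+2\langle x-Sx,\,Qx-z\rangle\le\|x-z\|^2-\|Sx-z\|^2. \tag{6}$$

**Proof.** By (2) and the definition of $T(x)$, we have $Qx=P_{T(x)}(x-\tau F(x))$. Since $P_{T(x)}$ is nonexpansive, $\|Sx-Qx\|\le\tau\|F(Qx)-F(x)\|$, which gives (4).

By (3), $x-Sx=\tau F(Qx)+\lambda n(x)$ for some $\lambda\ge0$. Since $Qz\in C$, (2) gives $\langle n(x),Qx-Qz\rangle\ge0$. Hence
$$\langle x-Sx,\,Qx-Qz\rangle\ge\tau\langle F(Qx),\,Qx-Qz\rangle .$$
Add the same inequality with $x$ and $z$ exchanged. The monotonicity of $F$ then gives (5).

Expanding $\|x-z\|^2$ and $\|Sx-z\|^2$ around $Qx$ yields
$$\|x-z\|^2-\|Sx-z\|^2=\|x-Qx\|^2-\|Sx-Qx\|^2+2\langle x-Sx,\,Qx-z\rangle,$$
so (6) follows from (4). $\square$

The hypothesis on the weights, used in [3], goes back to [5]. An averaging matrix is *M-concentrating* if a nonnegative sequence $\{\varphi_k\}_{k=1}^\infty$ converges whenever
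$$\varphi_{k+1}\le\sum_{j=1}^k\alpha_{k,j}\varphi_j+\varepsilon_k\quad\text{for all }k\ge1, \tag{7}$$
with $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$. We use this only with $\varepsilon_k=0$.

**Theorem 1** ([3], Theorem 1). *Let $F$ be monotone and $L$-Lipschitz continuous, with $\mathrm{VIP}(F,C)\neq\emptyset$. If $\tau\in(0,1/L)$ and the averaging matrix is M-concentrating, then the sequence $\{\bar x_k\}_{k=1}^\infty$ of Algorithm 1 converges weakly to a point of $\mathrm{VIP}(F,C)$.*

**Proof.** *Step 1: Descent.* Let $u\in\mathrm{VIP}(F,C)$. Then $Qu=u$, and $Su=u$ by (4). So for $z=u$, inequality (5) says that the inner product in (6) is nonnegative. Taking $x=\bar x_k$, we obtain
$$0\le(1-\tau^2L^2)\|\bar x_k-y_k\|^2\le\|\bar x_k-u\|^2-\|x_{k+1}-u\|^2. \tag{8}$$

*Step 2: Interlacing.* Put $\varphi_1=\|x_1-u\|$. For each $k\ge1$, choose $\varphi_{k+1}$ to be either $\|x_{k+1}-u\|$ or $\|\bar x_k-u\|$. By (8), the first number is at most the second. Hence, whatever the choices,
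$$\varphi_{k+1}\le\|\bar x_k-u\|\le\sum_{j=1}^k\alpha_{k,j}\|x_j-u\|\le\sum_{j=1}^k\alpha_{k,j}\varphi_j,$$
and $\{\varphi_k\}$ converges by M-concentration. Choosing always the first number, or always the second, shows that $\|x_{k+1}-u\|$ and $\|\bar x_k-u\|$ both converge. Choosing them alternately shows that their limits agree. Thus $\{\bar x_k\}$ is bounded, and (8) and (4) give
$$\bar x_k-y_k\to0\qquad\text{and}\qquad x_{k+1}-y_k\to0. \tag{9}$$

*Step 3: Weak cluster points are solutions.* Suppose that $\bar x_{k_i}\rightharpoonup z$. By (9), $Q\bar x_{k_i}\rightharpoonup z$ and $\bar x_{k_i}-S\bar x_{k_i}\to0$. Put $x=\bar x_{k_i}$ in (5). The first factor converges strongly and the second weakly, so in the limit
$$\langle z-Sz,\,Qz-z\rangle\ge0.$$
Now (6) with $x=z$ gives $(1-\tau^2L^2)\|z-Qz\|^2\le0$. Hence $Qz=z$, that is, $z\in\mathrm{VIP}(F,C)$.

*Step 4: Uniqueness.* Let $z$ and $z'$ be weak cluster points of $\{\bar x_k\}$. Both are solutions, so by Step 2 the quantity
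$$2\langle\bar x_k,z-z'\rangle=\|\bar x_k-z'\|^2-\|\bar x_k-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Evaluating its limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $\{\bar x_k\}$ therefore converges weakly to its only weak cluster point, which is a solution. $\square$

**Remark 1.** By (9), the sequences $\{y_k\}$ and $\{x_k\}$ converge weakly to the same solution. The identity matrix is M-concentrating, so the argument also proves the weak convergence of SEM [2] under the standing assumptions, for $\tau\in(0,1/L)$.

**Remark 2.** The proof of Lemma 1 shows that $x-Sx\in\tau F(Qx)+N_C(Qx)$. This inclusion and (4) form the relative error criterion of [12] with zero enlargement, and (6) is the corresponding computation in [15] (Lemma 2.9). The analogue of (4) for Korpelevich's method is classical. In that method, however, the second projection moves along a normal at the new iterate rather than at $Qx$, which is why an enlargement appears in [14]. Step 3 is modeled on the familiar demiclosedness argument for firmly nonexpansive maps (see [16]); indeed, if $Q$ and $S$ coincided, (5) would say that $S$ is firmly nonexpansive.

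## 4. Some Concluding Remarks

We have derived the convergence theorem of [3], under its original hypotheses, from elementary properties of projections and the weak sequential compactness of bounded sets. We close with two comments on what the proof uses.

(i) The proof of Theorem 1 depends on $Q$ and $S$ only through Proposition 1, (4) and (5), since (6) follows from (4). It therefore applies unchanged, under the same hypotheses, when $S$ is replaced by Tseng's step [13],
$$Sx=Qx-\tau\big(F(Qx)-F(x)\big).$$
For this step, (4) is the Lipschitz condition, and the proof of (5) holds with $\lambda=1$.

(ii) The proof never invokes the condition that the columns of the matrix tend to $0$, which Toeplitz's theorem requires. This gives no extra generality, because the condition already follows from the concentration property. To see this, fix $j$, put $\varphi_1=\dots=\varphi_j=1$, and choose $\varphi_{k+1}\in\{0,\alpha_{k,j}\}$ freely for $k\ge j$. Every such sequence satisfies (7) with $\varepsilon_k=0$, so the interlacing argument of Step 2 gives $\alpha_{k,j}\to0$ as $k\to\infty$.
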